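# Hidden communities in stochastic block Ornstein–Uhlenbeck processes: a sharp threshold under balanced weights and common shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic block Ornstein–Uhlenbeck (SBOU) process of Norlyk and Veraart, communities are read off from a few leading eigenvectors. This signal vanishes when the signed edge weights have mean zero. We show that one weak common shock can also erase it when the interactions are inhibitory on average, and we ask whether the communities can still be recovered. For two symmetric groups, Brownian noise, $d$ nodes and degrees of order $\nu\gg\sqrt d$, we find an explicit horizon $T_*\asymp\nu\sqrt d$. Up to $T_*$, no estimator beats random guessing. Beyond it, a polynomial-time algorithm misclassifies a share of at most $T_*^2/(2T^2)+o(1)$, even with $o(\sqrt d)$ arbitrary factors. By contrast, boundedly many exogenous shocks cannot hide excitatory communities, for which $T\gg d$ suffices. The main tool is an exact comparison between the process and a matrix observed in Gaussian noise.

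## 1 Introduction

The components of a large dynamic system may move together because they affect one another, or because they respond to the same shocks. Separating the two is a classical difficulty (Manski, 1993). Latent-group models such as the stochastic block VAR of Guðmundsson and Brownlees (2021) and the SBOU process of Norlyk and Veraart (2026) define their groups through interaction. The SBOU process also allows interactions of both signs.

Existing guarantees rely on the *mean* of the interaction matrix. Norlyk and Veraart assume a non-zero mean edge weight $\mu$, and for Brownian noise they indicate $T\gg d^4\log d$ as a sufficient horizon. In discrete time, Martin et al. (2026) show that spectral clustering of the sample covariance matrix is consistent once $T\gg d$, up to logarithms. Chevallier and Ost (2024) obtain the same order, with a nearly matching lower bound, for binary chains labelled by the sign of their outgoing weights. Brownlees et al. (2022) allow dominant common factors and cluster the eigenvectors that follow them.

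This paper asks what remains when the mean is uninformative. Excitation and inhibition may balance, or a common shock may offset their net effect. In both cases the groups survive in the *variances* of the interactions, and we determine exactly when they can be found there. To our knowledge, this question has not been studied.

The table gives the recovery horizon for two symmetric groups. The entries $d$ are orders of magnitude. The entries $T_*$ are sharp thresholds, given in (2.4), and can be of order $d^{3/2}$.

| Mean interaction | No factors | Worst exogenous factors | Worst arbitrary factors |
|---|---|---|---|
| Excitatory, $\mu<0$ | $d$ | $d$ | $T_*$ |
| Balanced, $\mu=0$ | $T_*$ | $T_*$ | $T_*$ |
| Inhibitory, $\mu>0$ | $d$ | $T_*$ | $T_*$ |

There are three contributions. First, we prove the threshold $T_*$ from both sides, including impossibility at $T=T_*$. Second, we show that the sign of $\mu$ decides whether exogenous shocks can hide the groups. Third, we obtain consistency for degree-corrected models with $k$ groups without assuming $\mu\ne0$.

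Several ingredients are borrowed. Deleting leading components to remove factors is standard (Fan et al., 2013). Transforming entries before a spectral step is due to Lesieur et al. (2015) and Perry et al. (2018). Our use of semidefinite programming follows Guédon and Vershynin (2016) and Montanari and Sen (2016). Lemma A.6 is an exponential form of the second-moment argument of Banks et al. (2016).

Section 2 sets up the model and Section 3 gives the Gaussian comparison. Section 4 treats the algorithm, Section 5 the lower bounds and the role of the sign, and Section 6 concludes. All proofs are in the supplementary material.

## 2 The model, notation and definitions

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
$$\|M\|_\square=\max_{x,y\in\{\pm1\}^d}x^\top My.$$
The entrywise product is $\circ$, and $M^{\circ2}=M\circ M$. Put $\Pi_0=\mathbf 1\mathbf 1^\top/d$ and $J=I-\Pi_0$. A standard Gaussian matrix has independent $N(0,1)$ entries. Spectral densities are taken with respect to $d\omega/2\pi$. Limits are as $d\to\infty$, w.h.p. means with probability tending to one, and the constants $c,C>0$ do not depend on $d$.

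### 2.2 The SBOU process with common shocks

Node $i$ belongs to group $s(i)\in\{1,\dots,k\}$, and $Z$ is the membership matrix. Independently for $i\neq j$, the edge $(i,j)$ is present with probability $P_{ij}=\theta_i\theta_jB_{s(i)s(j)}$. Its weight is an independent copy of a bounded, non-zero variable $w$. Let
$$\mu=\mathbb Ew,\qquad \bar\mu=\mathbb E|w|,\qquad m_2=\mathbb Ew^2.$$
Let $A$ be the weighted adjacency matrix, and let $D$ be diagonal with $D_{ii}=\sum_j(|A_{ij}|+|A_{ji}|)$. We use the convention $0^{-1/2}=0$.

**Definition 2.1.** Given $A$, the SBOU process is the stationary solution of
$$dY_t=-(I+\Psi)Y_t\,dt+d\mathbb W_t,\qquad \Psi=\gamma D^{-1/2}A^\top D^{-1/2},\tag{2.1}$$
where $\mathbb W$ is a standard Brownian motion. We observe
$$X_t=Y_t+\Lambda F_t,\qquad \Lambda\in\mathbb R^{d\times r},$$
at times $0=t_0<\dots<t_N=T$. The loadings $\Lambda$ and the factors $F$ are unobserved and may depend on $A$ and $Y$. They are *exogenous* if they are independent of $Y$ given $A$.

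In the notation of Norlyk and Veraart, time is measured in units of $1/\psi_1$, which we treat as known, and $\gamma=\psi_2/\psi_1$. Because of the minus sign in (2.1), positive weights are inhibitory.

**Assumption 2.1.**

1. The number $k$, the matrix $B$, the law of $w$ and $\gamma\in(0,1)$ are fixed, and $B+B^\top$ is positive definite.
2. The $\theta_i\in(0,1]$ sum to $\sigma_d$ within each group, and $\theta_i\asymp\sigma_d/d$ uniformly in $i$.
3. The degree scale $\nu=\sigma_d^2/d$ satisfies $\nu/\sqrt d\to\infty$.
4. The steps $h_n=t_{n+1}-t_n$ are at most $d^{-4}$.

We have not optimised the last condition. The lower bounds hold even for a continuous record.

Extend the formula for $P_{ij}$ to $i=j$. Define diagonal matrices by $[D_B]_{ll}=\sum_m(B_{lm}+B_{ml})$ and
$$\mathcal D_{ii}=\bar\mu\sum_j(P_{ij}+P_{ji})=\bar\mu\sigma_d\theta_i[D_B]_{s(i)s(i)}\asymp\nu .$$
The population network effect and the fluctuation around it are
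$$\bar\Psi=\gamma\mu\,\mathcal D^{-1/2}P^\top\mathcal D^{-1/2},\qquad \Delta=\Psi-\bar\Psi.$$
We have $\bar\Psi=\Pi\bar\Psi\Pi$, where $\Pi$ projects onto the span of the $k$ columns of $\mathrm{diag}(\theta)^{1/2}Z$. We approximate $\Delta$ by a matrix $\Xi$ with independent centred entries and variance profile $V$:
$$\Xi=\gamma\,\mathcal D^{-1/2}(A-\mathbb EA)^\top\mathcal D^{-1/2},\qquad V_{ij}=\mathbb E\,\Xi_{ij}^2.\tag{2.2}$$

### 2.3 Two symmetric groups

**Assumption 2.2.** We have $k=2$, $\theta_i\equiv\theta$, $B_{11}=B_{22}=a$ and $B_{12}=B_{21}=b$, with $0\le b<a$ and $a+b<1$.

Encode the labels by $z\in\{\pm1\}^d$ with $\sum_iz_i=0$, and put $u=z/\sqrt d$. The share of misclassified nodes is $\mathrm{err}(\hat z)=\frac12(1-|\langle\hat z,z\rangle|/d)$. In this model,
$$\bar\Psi=\xi_0\Pi_0+\xi uu^\top,\qquad \xi_0=\frac{\gamma\mu}{2\bar\mu},\qquad \xi=\xi_0\,\frac{a-b}{a+b}.\tag{2.3}$$
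With $p=\theta^2a$ and $q=\theta^2b$, define
$$\boxed{T_*=\frac{4\bar\mu^2\,(p+q)^2\,d^{3/2}}{\gamma^2\,(p-q)\,\{m_2-(p+q)\mu^2\}}\asymp\nu\sqrt d.}\tag{2.4}$$
Off the diagonal, $V$ takes a value $V_+$ within groups and a value $V_-$ between groups. Direct calculation gives
$$V_+-V_-=\frac4{\sqrt d\,T_*},\qquad J(V+V^\top)J=\frac{4}{\sqrt d\,T_*}zz^\top-2V_+J.\tag{2.5}$$

**Remark 2.1.** Assumption 2.1(3) is equivalent to $d\ll T_*\ll\nu^2$. One edge has squared signal-to-noise ratio of order $T/\nu^2$, so the groups emerge while the individual edges are still invisible.

Under the drift $I+\bar\Psi$, the contrast $u^\top Y$ has spectral density $\{(1+\xi)^2+\omega^2\}^{-1}$. Without interaction this would be $(1+\omega^2)^{-1}$. Inhibition therefore leaves a deficit, which a factor can fill.

**Definition 2.2.** For $\mu\ge0$, the *masking factor* has loading $\Lambda=u$. The process $F$ is centred, stationary, Gaussian and independent of $(z,A,Y)$, with spectral density
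$$\frac1{1+\omega^2}-\frac1{(1+\xi)^2+\omega^2}.$$

It adds a variance of only $O(1/d)$ to each coordinate, and it vanishes when $\mu=0$.

## 3 Auxiliary comparison result

Call a drift $Q$ *admissible* if $\|Q-I\|\le\gamma$, and let $\Gamma(Q)$ be its stationary covariance. Fix an admissible $Q_0$ and a positive definite matrix $\mathcal K$. In this section $\Delta$ is any deterministic matrix, and $Y$ has drift $Q_0+\Delta$. Put
$$\mathcal I_t=\int_0^tY_sY_s^\top ds,\qquad \zeta=T\wedge\inf\{t:\mathcal I_t\not\prec\mathcal K\}.$$
We stop the process when its information reaches the cap $\mathcal K$, and supply the missing information artificially. With an independent standard Gaussian matrix $G'$, let
$$U=-\int_0^\zeta(dY_t+Q_0Y_tdt)\,Y_t^\top\,\mathcal K^{-1/2},$$
$$O=U+\big\{\Delta(\mathcal K-\mathcal I_\zeta)+G'(\mathcal K-\mathcal I_\zeta)^{1/2}\big\}\mathcal K^{-1/2}.\tag{3.1}$$
Let $\mathbb P_\Delta$ be the law of $(Y_{\cdot\wedge\zeta},O)$ when $Y$ is stationary. Let $\mathbb Q_M$ be its law when $\Delta=M\mathcal K^{-1/2}$ and $Y_0\sim N(0,\Gamma(Q_0))$.

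**Proposition 3.1.**

(a) The matrix $O-\Delta\mathcal K^{1/2}$ is standard Gaussian and independent of $Y_0$.

(b) We have $d\mathbb Q_M/d\mathbb Q_0=\exp(\langle M,O\rangle-\|M\|_F^2/2)$. In particular, the law of the stopped path given $O$ does not depend on $M$.

(c) If $Q_0+\Delta$ is admissible and $\|\Delta\|$ is below a small constant, then for every $M$ and every event $\mathcal B$,
$$\mathbb P_\Delta(\mathcal B)^2\le\mathbb Q_M(\mathcal B)\exp\big(C\|\Delta\|_F^2+\|\Delta\mathcal K^{1/2}-M\|_F^2\big).$$

*Proof.* See Appendix B.

**Remark 3.1.** For a scalar parameter, stopping at a fixed level of information is classical (Liptser and Shiryaev, 2001, Chapter 17). A related idea appears in differential privacy (Smith and Thakurta, 2022). Here, once $T\gg d$, the cap needs to exceed $\mathcal I_T$ only by a factor $1+o(1)$. The comparison therefore preserves sharp constants.

## 4 Community detection algorithm: Methodology and threshold

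### 4.1 Methodology

The algorithm deletes the leading components, which factors can manipulate, and estimates $V$ from the rest. Only an upper bound $r$ on the number of factors is needed.

**Algorithm 1.**

1. Compute $\widehat U=-\sqrt{2/T}\,\sum_n(X_{t_{n+1}}-X_{t_n}+h_nX_{t_n})X_{t_n}^\top$.
2. Delete its $2r+2k$ leading singular components to obtain $\widehat S$.
3. Form $\widehat V=J\{\widehat S^{\circ2}+(\widehat S^{\circ2})^\top\}J$.
4. With $\kappa=\log\min\{T/d,\sqrt d/(r+1)\}$, maximise $\langle\widehat V,M\rangle$ over $M\succeq0$ with $\mathrm{tr}\,M\le1$ and $\max_iM_{ii}\le\kappa/d$. Let $\hat v$ be a leading unit eigenvector of a maximiser.
5. With $\rho=(1-T_*^2/T^2)^{1/2}$, output $\hat z_i=\mathrm{sign}(2\rho\sqrt d\,\hat v_i+\varepsilon_i)$, where the $\varepsilon_i$ are independent and uniform on $[-1,1]$.

### 4.2 Theory

For a sufficiently large constant $C_0$, put
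$$\eta=C_0\big(\sqrt{d/T}+\sqrt{\log d/\nu}\big),\qquad \tau=T(\tfrac12+\eta).$$
The first result identifies $\widehat V$ with a deformed Wigner matrix.

**Proposition 4.1.** Grant Assumption 2.1, and let $T\asymp\nu\sqrt d$ and $r=o(\sqrt d)$. On an extension of the probability space there is a standard Gaussian matrix $G$ such that, with
$$W=\frac{G^{\circ2}+(G^{\circ2})^\top-2\,\mathbf 1\mathbf 1^\top}{2\sqrt d},$$
we have, whatever the factors,
$$\Big\|\widehat V-J\big\{\tfrac T2(V+V^\top)+2\sqrt d\,W\big\}J\Big\|_\square=O_{\mathbb P}\Big(\Big\{\eta^{1/4}+\frac{r+1}{\sqrt d}\Big\}d^{3/2}\Big).$$

**Theorem 4.1.** Grant Assumptions 2.1 and 2.2. Let $r=o(\sqrt d)$ and $T/T_*\to\beta\in(1,\infty)$. For every $\mu$ and arbitrary factors, Algorithm 1 satisfies
$$\langle\hat v,u\rangle^2\xrightarrow{\mathbb P}1-\beta^{-2},\qquad \mathrm{err}(\hat z)\le\frac1{2\beta^2}+o_{\mathbb P}(1).$$

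If $T/T_*\to\infty$, we obtain consistency by discarding data so that this ratio diverges slowly.

The next result uses a feature of the SBOU normalisation: the degree corrections $\theta_i$ cancel from $V$.

**Corollary 4.1.** Grant Assumption 2.1, and suppose that $\mu=0$ or $\nu=o(d)$. If $T/(\nu\sqrt d)\to\infty$ and $r=o(\sqrt d)$, a polynomial-time procedure misclassifies $o_{\mathbb P}(d)$ nodes, whatever the factors.

*Proofs.* See Appendix B.

## 5 Limits of recovery and the role of the sign

**Theorem 5.1.** Grant Assumptions 2.1 and 2.2, and let $z$ be uniform among balanced label vectors. Suppose one of the following holds.

(a) $\mu\ge0$, the factor is the masking factor, and $\limsup T/T_*\le1$.

(b) $\mu<0$, $X_t=Y_t+\bar\Psi\int_{-\infty}^te^{-(t-s)}Y_s\,ds$, and $\limsup T/T_*\le1$.

(c) There are no factors and $T=o(d)$.

Then every estimator based on $(X_t)_{0\le t\le T}$ satisfies $\mathrm{err}(\hat z)\to1/2$ in probability, even if it knows all the model parameters.

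Theorems 4.1 and 5.1 establish every entry $T_*$ in the table. For $\mu=0$, part (a) concerns the SBOU process itself, with no factor. Part (b) uses two factors that depend on $Y$, and the next theorem shows that this dependence is necessary.

**Theorem 5.2.** Grant Assumptions 2.1 and 2.2, and let $T/d\to\infty$. There is an estimator with $\mathrm{err}(\hat z)\to0$ in probability in each of the following cases.

(a) $\mu\neq0$ and there are no factors.

(b) $\mu<0$, $r$ is fixed, and the factors are exogenous.

*Proofs.* See Appendix B.

**Remark 5.1.** Theorem 5.2(a) is the continuous-time counterpart of the consistency result of Martin et al. (2026) and is included for comparison. In part (b), the factors may create spurious groups, but they cannot remove the excess variance along $u$. This leaves a short list of candidates, and the variance profile selects the right one.

## 6 Conclusion

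The groups of an SBOU process are recorded in both the means and the variances of its interactions. The first record is readable at horizons of order $d$, but balanced weights or a common shock can erase it. The second becomes readable exactly at $T_*$ and survives any contamination of rank $o(\sqrt d)$.

Our results require Brownian noise with identity covariance and $\nu\gg\sqrt d$. The sharp constant is proved only for two symmetric groups. The masking factor is tuned to the model, so the lower bound for $\mu>0$ is a worst-case statement. We do not claim that the error bound in Theorem 4.1 is optimal above the threshold.

# Supplementary material

## A Helpful lemmas

We use the scalar and matrix Bernstein inequalities, the Hanson–Wright inequality and Grothendieck's inequality (Vershynin, 2018). The last gives
$$|\langle E,M\rangle|\le2\|E\|_\square\max_iM_{ii}\qquad\text{for }M\succeq0.\tag{A.1}$$
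By Cauchy–Schwarz,
$$\|M^{\circ2}-N^{\circ2}\|_\square\le\|M-N\|_F\|M+N\|_F.\tag{A.2}$$

**Lemma A.1.** Under Assumption 2.1, $\|\Psi\|,\|\bar\Psi\|\le\gamma$, $|\Xi_{ij}|\le C/\nu$ and $V_{ij}\le C/(d\nu)$. W.h.p., $\|\Delta\|\le C\sqrt{\log d/\nu}$ and $\|\Delta\|_F^2\le Cd/\nu$. Moreover,
$$\|\Delta-\Xi\|_F^2+\|\Xi\Pi\|_F^2=O_{\mathbb P}(d/\nu^2).$$

*Proof.* The absolute values of the entries of $\Psi$ are dominated by those of $\gamma D^{-1/2}(|A|+|A|^\top)D^{-1/2}$. This matrix has norm at most $\gamma$ by the Schur test. The same argument applies to $\bar\Psi$. The entrywise bounds follow from $\mathcal D_{ii}\asymp\nu$ and $P_{ij}\le C\nu/d$.

Put $\delta_i=|D_{ii}/\mathcal D_{ii}-1|$, so that $\mathbb E\delta_i^2\le C/\nu$. By the Bernstein inequalities, w.h.p. every node has at most $C\nu$ edges and $\max_i\delta_i+\|\Xi\|\le C\sqrt{\log d/\nu}$. Let
$$\Psi^0=\gamma\mathcal D^{-1/2}A^\top\mathcal D^{-1/2}=\Xi+\bar\Psi-\mathrm{diag}\,\bar\Psi.$$
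On that event, $\|\Psi\|_F^2\le Cd/\nu$, $\|\Psi-\Psi^0\|\le C\max_i\delta_i$, and
$$\|\Psi-\Psi^0\|_F^2\le C\nu^{-2}\sum_{i,j}A_{ji}^2(\delta_i^2+\delta_j^2)\le C\nu^{-1}\sum_i\delta_i^2 .$$
Finally, $|\bar\Psi_{ii}|\le C/d$, $\mathbb E\|\Xi\Pi\|_F^2=\sum_{i,j}V_{ij}\Pi_{jj}\le C/\nu$, and $\nu\le d$. ∎

**Lemma A.2.** On admissible drifts, $I/4\preceq\Gamma(Q)\preceq CI$, and $Q\mapsto\Gamma(Q)$ is Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_F$. Let $Y$ be stationary with admissible drift $Q$, and let $T\ge d$. Let $\widehat\Gamma$ be $T^{-1}\int_0^TY_tY_t^\top dt$ or its Riemann sum on the grid. Then
$$\mathbb P\big(\|\widehat\Gamma-\Gamma(Q)\|>C\sqrt{d/T}\big)\le2e^{-d},\qquad \mathrm{Var}\langle M,\widehat\Gamma\rangle\le C\|M\|_F^2/T.$$

*Proof.* The singular values of $e^{-Qt}$ lie in $[e^{-2t},e^{-(1-\gamma)t}]$. The first claims follow from $\Gamma(Q)=\int_0^\infty e^{-Qt}e^{-Q^\top t}dt$ and Duhamel's formula.

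Also, $\|\mathrm{Cov}(Y_t,Y_s)\|\le Ce^{-(1-\gamma)|t-s|}$, which gives the variance bound by Wick's formula. By the Schur test, the path and its step interpolation have covariance operators of norm at most $C$ on $L^2([0,T];\mathbb R^d)$. For a unit vector $x$, the variable $Tx^\top\widehat\Gamma x$ is therefore a weighted sum of independent $\chi_1^2$ variables. The weights are at most $C$ and sum to at most $CT$. Bernstein's inequality and a $1/4$-net of the sphere complete the proof. ∎

**Lemma A.3.** Let $\mathrm{rank}\,L\le R$, and obtain $\widehat S$ by deleting the $R$ leading singular components of $S+L$. Then $E=\widehat S-S$ satisfies $\|E\|\le2\|S\|$, and for every $M$,
$$\|M\circ E\|_\square\le4R\|M\|\|S\|.$$

*Proof.* The Eckart–Young theorem gives $\|\widehat S\|\le\|S\|$. Since $\mathrm{rank}\,E\le2R$, the nuclear norm of $E$ is at most $4R\|S\|$. Now use $x^\top(M\circ E)y=\langle\mathrm{diag}(x)M\,\mathrm{diag}(y),E\rangle$. ∎

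**Lemma A.4.** Let $g(\omega)=(1+\mathrm i\omega)^{-1}$. Suppose two centred stationary Gaussian processes have spectral densities $|g|^2\Phi_1$ and $|g|^2\Phi_2$, with $cI\preceq\Phi_j\preceq CI$ and $\|\Phi_1-\Phi_2\|_F\le\delta|g|$. Then the Kullback–Leibler divergence between their laws on $[0,T]$ is at most $C(T+1)\delta^2$.

*Proof.* Let $e_t(s)=e^{-(t-s)}1_{s<t}$. The covariance of $x^\top X_t$ and $y^\top X_{t'}$ is $\langle e_tx,\Phi_je_{t'}y\rangle$, where $\Phi_j$ acts as a Fourier multiplier. For $t\in[0,T]$, the function $e_t$ lies in $\mathcal H=L^2[0,T]\oplus\mathbb Re_0$.

A scalar multiplier $m$ restricted to $\mathcal H$ has squared Hilbert–Schmidt norm at most $(T+2)\int|m|^2d\omega/2\pi$. On a finite grid, orthonormalise the functions $e_t$. The two covariance matrices then have spectra in $[c,C]$, and their squared Frobenius distance is at most $(T+2)\delta^2$. The formula for the Gaussian divergence gives the bound on this grid. Now take the supremum over grids. ∎

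**Lemma A.5.** Let $W$ be as in Proposition 4.1, let $\beta>1$, and let $(\lambda_1,v)$ be the leading eigenpair of $\beta uu^\top+W$, with $\|v\|=1$. In probability,
$$\lambda_1\to\beta+\beta^{-1},\qquad\langle u,v\rangle^2\to1-\beta^{-2},\qquad\|Jv-v\|\to0.$$
All other eigenvalues are at most $2+o_{\mathbb P}(1)$. If $\kappa\to\infty$, clipping the entries of $v$ at $\pm\sqrt{\kappa/d}$ changes $v$ by $o_{\mathbb P}(1)$.

*Proof.* The matrix $W$ is a Wigner matrix with subexponential entries and off-diagonal variance $1/d$. Hence $\|W\|\to2$ (Bai and Yin, 1988). The isotropic semicircle law (Knowles and Yin, 2013) states that, for deterministic unit vectors $x,y$,
$$x^\top(\lambda-W)^{-1}y-\langle x,y\rangle m(\lambda)\to0,\qquad m(\lambda)=\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big),$$
in probability and locally uniformly in $\lambda>2$.

The eigenvalue equation $\beta u^\top(\lambda_1-W)^{-1}u=1$ gives the limit of $\lambda_1$, and $v$ is proportional to $(\lambda_1-W)^{-1}u$. Its squared overlap with $u$ tends to $-m^2/m'=1-\beta^{-2}$, since derivatives converge by convexity. Its overlap with $\mathbf 1/\sqrt d$ tends to zero. Interlacing bounds the other eigenvalues.

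For the last claim, note that $\mathbb E(W^nz)_i^4\le C_n$. Indeed, four walks of length $n$ from $i$ contribute only if every edge is used at least twice, so they visit at most $2n$ other vertices. Thus $\sum_i(W^nu)_i^4=O_{\mathbb P}(1/d)$. W.h.p., the Neumann series for $(\lambda_1-W)^{-1}u$ converges at a fixed geometric rate. Clipping any fixed partial sum changes it by $O_{\mathbb P}(\kappa^{-1/2})$, which proves the claim. ∎

**Lemma A.6.** Grant Assumptions 2.1 and 2.2, let $T/T_*\to1$, and let $z$ be uniform among balanced vectors. Suppose one observes $O=\sqrt\tau\,\Xi+G$, with $G$ an independent standard Gaussian matrix. For each $\delta>0$ there is $c>0$ such that, for large $d$, every possibly randomised estimator satisfies
$$\mathbb P(|\langle\hat z,z\rangle|\ge\delta d)\le e^{-cd}.$$

*Proof.* Given $z$, the off-diagonal entries of $O$ are independent, with density $f_+$ or $f_-$ according to the sign of $z_iz_j$. The diagonal carries no information. If $\varphi$ is the standard normal density, then
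$$f_\pm(x)=\varphi(x)\,\mathbb E_\pm e^{yx-y^2/2},$$
where $y=\sqrt\tau\,\Xi_{ij}$ is centred and $|y|\le C\sqrt T/\nu\to0$.

Put $f=(f_++f_-)/2$. Jensen's inequality gives $f\ge(1-o(1))\varphi$. Expanding in Hermite polynomials,
$$\chi:=\int\frac{(f_+-f_-)^2}{4f}\le\frac{1+o(1)}4\sum_{n\ge2}\frac{(\mathbb E_+y^n-\mathbb E_-y^n)^2}{n!}.$$
The terms with $n\ge3$ are negligible, because $\sup|y|\to0$ and $V_\pm\le C(V_+-V_-)$. By (2.5),
$$\chi\le(1+o(1))\frac{\tau^2(V_+-V_-)^2}8=\frac{1+o(1)}{2d}.$$

Let $\mathbb E_f$ refer to independent entries with density $f$, and let $L_z$ be the likelihood ratio with respect to this law. Then
$$\mathbb E_fL_zL_{z'}=\prod_{i\ne j}(1+\chi z_iz_jz_i'z_j')\le e^{\chi d^2t^2},\qquad t=\langle z,z'\rangle/d.$$
For independent balanced $z,z'$, each value $t$ has probability at most $Cd\exp\{-d(t^2/2+t^4/12)\}$. This follows from Chernoff's bound after conditioning independent signs on being balanced. Consequently,
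$$\mathbb E_{z,z'}\big[1\{t^2\ge\delta^4/2\}\,\mathbb E_fL_zL_{z'}\big]\le e^{-cd}.\tag{A.3}$$

We may condition on the randomisation of the estimator. Let $\pi$ be the measure with density $L_z1\{|\langle\hat z,z\rangle|\ge\delta d\}$ relative to the prior, and let $|\pi|$ be its mass. The success probability is $\mathbb E_f|\pi|$. Testing against $\hat z\hat z^\top/d$ gives
$$\iint t^2\,d\pi\,d\pi=d^{-2}\Big\|\int zz^\top d\pi\Big\|_F^2\ge\delta^4|\pi|^2.$$
Since $t^2\le1$, it follows that $(\pi\otimes\pi)(t^2\ge\delta^4/2)\ge\delta^4|\pi|^2/2$. By (A.3), $(\mathbb E_f|\pi|)^2\le2\delta^{-4}e^{-cd}$. ∎

## B Proofs

### Proof of Proposition 3.1

Condition on $Y_0$. By Girsanov's theorem, the likelihood ratio of the stopped path against $\Delta=0$ is
$$\exp\big\{\langle\Delta,U\mathcal K^{1/2}\rangle-\tfrac12\mathrm{tr}(\Delta\mathcal I_\zeta\Delta^\top)\big\}.$$
Given the path, the matrix in braces in (3.1) is a Gaussian shift, with likelihood ratio
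$$\exp\big\{\langle\Delta,(O-U)\mathcal K^{1/2}\rangle-\tfrac12\mathrm{tr}(\Delta(\mathcal K-\mathcal I_\zeta)\Delta^\top)\big\}.$$
The product is $\exp(\langle M,O\rangle-\|M\|_F^2/2)$ with $M=\Delta\mathcal K^{1/2}$. It has expectation one for every $M$, so $O$ is standard Gaussian when $\Delta=0$. This proves (a) and (b).

For (c), put $K=\Gamma(Q_0)^{-1/2}\Gamma(Q_0+\Delta)\Gamma(Q_0)^{-1/2}-I$. By Lemma A.2, $\|K\|\le1/2$ and $\|K\|_F\le C\|\Delta\|_F$. The ratio $d\mathbb P_\Delta/d\mathbb Q_M$ is a function of $Y_0$ times a function of $O$. By (a), its second moment is
$$\det(I-K^2)^{-1/2}\exp\big(\|\Delta\mathcal K^{1/2}-M\|_F^2\big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Proposition 4.1

*Step 1: coupling.* Given $A$, apply Proposition 3.1 with
$$Q_0=I+\bar\Psi,\qquad\bar\Gamma=\Gamma(Q_0),\qquad\mathcal K=T(\bar\Gamma+\eta I).$$
Then $G=O-\Delta\mathcal K^{1/2}$ is standard Gaussian and independent of $A$. Put $M=\sqrt\tau\,\Xi$.

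The matrix $\mathcal K$ commutes with $\Pi$ and equals $\tau I$ on its kernel. Since $T/\nu^2\asymp d/T$, Lemma A.1 gives
$$\max_{i,j}|M_{ij}|\le C\eta,\qquad\|\Delta\mathcal K^{1/2}-M\|_F^2=O_{\mathbb P}(\eta^2d).\tag{B.1}$$
By Lemmas A.1 and A.2, $\|\mathcal I_T/T-\bar\Gamma\|\le\eta/2$ w.h.p. Also, (3.1) gives
$$U=G+\Delta\mathcal I_\zeta\mathcal K^{-1/2}-G'(\mathcal K-\mathcal I_\zeta)^{1/2}\mathcal K^{-1/2},$$
and $T\|\Delta\|^2\le C\sqrt d\log d$ w.h.p. The event
$$\mathcal G=\big\{\zeta=T,\ \|\mathcal K-\mathcal I_\zeta\|\le2\eta T,\ \|U\|\le C\sqrt d\big\}$$
therefore holds w.h.p.

*Step 2: from $U$ to $O$.* Let
$$\mathcal B=\mathcal G\cap\big\{\|J(O^{\circ2}-U^{\circ2})J\|_\square>\eta^{1/4}d^{3/2}\big\}.$$
This event is a function of the stopped path and $O$, and its definition does not involve $A$. We first bound its probability under $\mathbb Q_0$.

Given a path in $\mathcal G$, the matrix $N=O-U$ has independent, identically distributed, centred Gaussian rows. Their covariance has norm at most $8\eta$. For $x,y\in J\{\pm1\}^d$,
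$$x^\top(O^{\circ2}-U^{\circ2})y=2\sum_{i,j}x_iy_jU_{ij}N_{ij}+\sum_{i,j}x_iy_jN_{ij}^2.$$
The first sum is centred Gaussian with variance at most $C\eta d^2$. The second is centred because $\sum_ix_i=0$. It is a quadratic form in standard Gaussians, with Frobenius norm at most $C\eta d$ and operator norm at most $C\eta$. The Hanson–Wright inequality and a union bound give
$$\mathbb Q_0(\mathcal B)\le4^{d+1}e^{-cd/\sqrt\eta}.$$

Let $M'$ be an independent copy of $M$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\langle M,M'\rangle}\le\exp\Big(\tau^2\sum_{i,j}V_{ij}^2\Big)\le e^{Cd}.$$
By Proposition 3.1(b), the left side is the second moment of the density of the mixture $\mathbb E\,\mathbb Q_M$ relative to $\mathbb Q_0$. Hence $\mathbb E\,\mathbb Q_M(\mathcal B)\le e^{Cd}\mathbb Q_0(\mathcal B)^{1/2}$.

By (B.1) and Lemma A.1, the exponent in Proposition 3.1(c) is at most $d$ w.h.p. Since $\eta\to0$, we conclude that $\mathbb P(\mathcal B)\to0$.

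*Step 3: from $O$ to $G$.* By (A.2) and (B.1),
$$\|O^{\circ2}-(G+M)^{\circ2}\|_\square=O_{\mathbb P}(\eta d^{3/2}).$$
Further,
$$(G+M)^{\circ2}-G^{\circ2}-\tau V=2G\circ M+M^{\circ2}-\mathbb EM^{\circ2}.$$
The right side has independent centred entries of sub-Gaussian norm $O(\eta)$. By a union bound over sign vectors, its $\square$-norm is $O_{\mathbb P}(\eta d^{3/2})$.

*Step 4: from $\widehat S$ to $U$.* On $\mathcal G$,
$$-\int_0^T(dY_t+Y_tdt)Y_t^\top=U\mathcal K^{1/2}+\bar\Psi\mathcal I_T.$$
This differs from $\sqrt\tau\,U$ by a matrix of rank at most $2k$.

We have $\mathbb E\|Y_t\|^2\le Cd$ and $\mathbb E\|Y_t-Y_s\|^2\le Cd|t-s|$. By the Itô isometry and Cauchy–Schwarz, replacing the integral by its sum on the grid costs $O_{\mathbb P}(Td\max_nh_n^{1/2})$ in Frobenius norm. This is $o_{\mathbb P}(\sqrt T)$, since $T\le Cd^{3/2}$. The factors change the sum by a matrix of rank at most $2r$. Thus
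$$\widehat U=S+L,\qquad\mathrm{rank}\,L\le2r+2k,\qquad\|S-\sqrt{1+2\eta}\,U\|_F=o_{\mathbb P}(1).$$
Write $\widehat S=S+E$, so that $\widehat S^{\circ2}-S^{\circ2}=(2S+E)\circ E$. Lemma A.3 and (A.2) yield
$$\|\widehat S^{\circ2}-(1+2\eta)U^{\circ2}\|_\square=O_{\mathbb P}((r+1)d).$$

Combine Steps 2–4, symmetrise, and use $J\mathbf 1=0$. Both $TV$ and $\sqrt d\,W$ have $\square$-norm $O_{\mathbb P}(d^{3/2})$, so the factors $1+O(\eta)$ may be dropped. ∎

### Proof of Theorem 4.1

Let $W_\beta=\beta uu^\top+W$. The choice of $\kappa$ ensures that $\kappa\to\infty$ and $\kappa\{\eta^{1/4}+(r+1)/\sqrt d\}\to0$. By Proposition 4.1, (2.5) and (A.1),
$$\frac{\langle\widehat V,M\rangle}{2\sqrt d}=\langle W_\beta,JMJ\rangle+o_{\mathbb P}(1),$$
uniformly over the matrices $M$ that are feasible in step 4.

Let $v'$ be the clipped eigenvector of Lemma A.5. Then $v'v'^\top$ is feasible, so a maximiser $\widehat M$ satisfies
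$$\langle W_\beta,J\widehat MJ\rangle\ge\lambda_1-o_{\mathbb P}(1).$$
The matrix $J\widehat MJ$ is positive semidefinite with trace at most one. The spectral gap in Lemma A.5 therefore forces $v^\top J\widehat MJv\to1$. Hence $v^\top\widehat Mv\to1$ and $|\langle\hat v,v\rangle|\to1$, which proves the first claim.

Choose the sign of $\hat v$ so that $\langle\hat v,u\rangle=\rho+o_{\mathbb P}(1)$, and put $y_i=2\rho\sqrt d\,\hat v_i$. Given the data, the mean of $\hat z_i$ is $y_i$ clipped to $[-1,1]$. This differs from $y_i$ by at most $y_i^2/4$. By Chebyshev's inequality,
$$\frac{\langle\hat z,z\rangle}d\ge\frac1d\sum_i\Big(z_iy_i-\frac{y_i^2}4\Big)-o_{\mathbb P}(1)=\rho^2-o_{\mathbb P}(1).$$
Since $\rho^2\to1-\beta^{-2}$, the error bound follows. ∎

### Proof of Corollary 4.1

Under the hypothesis, $\mathrm{Var}(A_{ij})=(1+o(1))m_2P_{ij}$ uniformly. By (2.2), the $\theta_i$ cancel. Off the diagonal,
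$$V+V^\top=\frac{1+o(1)}{d\nu}ZHZ^\top,\qquad H=\frac{\gamma^2m_2}{\bar\mu^2}D_B^{-1}(B+B^\top)D_B^{-1}\succ0.$$
Fix a large $L$ and discard data so that $T\sim L\nu\sqrt d$. Put $M^*=JZHZ^\top J$. Proposition 4.1 gives, w.h.p.,
$$(2d\nu/T)\widehat V=M^*+E,\qquad\|E\|_\square\le Cd^2/L,$$
with $C$ independent of $L$.

Let $\widehat M$ be the Frobenius projection of $M^*+E$ onto the convex set $\{M\succeq0:\max_iM_{ii}\le\sqrt L\}$, which contains $M^*$. By (A.1),
$$\|\widehat M-M^*\|_F^2\le\langle E,\widehat M-M^*\rangle\le Cd^2/\sqrt L.$$
The rows of $M^*$ agree within groups. Rows from different groups are at distance at least $c\sqrt d$, because $H\succ0$ and all groups have size of order $d$. Approximate $k$-means on the rows of $\widehat M$ therefore misclassifies $O(d/\sqrt L)$ nodes (Lei and Rinaldo, 2015, Lemma 5.3). Now let $L\to\infty$ sufficiently slowly. ∎

### Proof of Theorem 5.1

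Let $Q_0=I+\max(\xi_0,0)\Pi_0$, which does not depend on $z$. Given $(z,A)$, let $Y'$ be the stationary process with drift $Q_0+\Delta$. This drift is admissible w.h.p.

*Step 1: given $(z,A)$, the divergence of $X$ from $Y'$ on $[0,T]$ is $o_{\mathbb P}(d)$.* Put
$$R=(I+g\Psi)^{-1},\qquad R'=\{I+g(Q_0+\Delta-I)\}^{-1}.$$
In Lemma A.4, the process $Y'$ corresponds to $\Phi_2=R'R'^*$. The process $X$ corresponds to
$$\Phi_1=\begin{cases}RR^*+(1-|1+\xi g|^{-2})uu^\top&\text{in case (a)},\\ (I+g\bar\Psi)RR^*(I+g\bar\Psi)^*&\text{in case (b)},\\ RR^*&\text{in case (c)}.\end{cases}$$
All these matrices have spectra in $[c,C]$. Since $R-R'$ has rank at most two, $\Phi_1-\Phi_2$ has bounded rank. It therefore suffices to bound its operator norm.

In cases (a) and (b), (2.3) shows that $\Phi_1=\Phi_2$ if $\Delta$ is replaced by zero. The resolvent identity then gives $\|\Phi_1-\Phi_2\|\le C|g|\|\Delta\|$. By Lemmas A.1 and A.4, the divergence is w.h.p. at most $C\sqrt d\log d$. In case (c), $\|\Phi_1-\Phi_2\|\le C|g|$, so the divergence is at most $C(T+1)=o(d)$.

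*Step 2: reduction to independent entries.* Suppose that, along a subsequence, the event $\mathcal S=\{|\langle\hat z,z\rangle|\ge\delta d\}$ has probability at least $2\delta>0$. Then $\mathbb P(\mathcal S\mid z,A)\ge\delta$ on a set of pairs $(z,A)$ of probability at least $\delta$.

Put $T'=\max(T,T_*)$ and evaluate $\eta$ and $\tau$ at $T'$. Since $T'=o(\nu^2)$, Lemma A.1 lets us remove a set of probability $o(1)$ so that, uniformly on the remaining pairs, the divergence in Step 1 is $o(d)$ and
$$\|\Delta\|\le C\sqrt{\log d/\nu},\qquad\|\Delta\|_F^2+\tau\|\Delta-\Xi\|_F^2=o(d).$$

Fix such a pair and apply the same estimator to $Y'$. For any two laws, the data-processing inequality gives
$$P_2(\mathcal S)\ge\exp\Big\{-\frac{\mathrm{KL}(P_1\|P_2)+\log2}{P_1(\mathcal S)}\Big\}.$$
The estimator therefore succeeds on $Y'$ with probability at least $e^{-o(d)}$.

Apply Proposition 3.1 to $Y'$ on $[0,T']$, with $\mathcal K=\tau I$. Since $\Gamma(Q_0)\preceq I/2$, Lemma A.2 gives $\mathbb P_\Delta(\zeta<T')\le2e^{-d}$. By part (c) of the proposition,
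$$\mathbb Q_{\sqrt\tau\,\Xi}(\mathcal S,\ \zeta=T')\ge e^{-o(d)}.$$
By parts (a) and (b), the stopped path under this law can be simulated from $O=\sqrt\tau\,\Xi+G$ without knowing $z$ or $A$. Averaging over $(z,A)$, we obtain a randomised estimator based on $O$ that succeeds with probability at least $e^{-o(d)}$. This contradicts Lemma A.6. ∎

### Proof of Theorem 5.2

Put $\Gamma=\Gamma(I+\Psi)$ and $\bar\Gamma=\frac12(I+\bar\Psi)^{-1}$. By Lemmas A.1 and A.2, the sample covariance $\widehat\Gamma$ of $Y$ is w.h.p. within $\eta$ of $\bar\Gamma$.

(a) The matrix $J(\widehat\Gamma-I/2)J$ is within $o_{\mathbb P}(1)$ of $-\frac{\xi}{2(1+\xi)}uu^\top$. Take the signs of its dominant eigenvector.

(b) Condition on $A$ and the factors. By exogeneity, $Y$ is still the stationary process (2.1). Divide $[0,T]$ into fifths and keep the first, third and fifth, which we call segments 1, 2 and 3. By the Markov property and the decay of covariances, their joint law is within $C\sqrt d\,e^{-cT}$ of the product law in total variation. We may thus treat them as independent. Let $\widehat\Gamma_j^X$ and $\widehat\Gamma_j^Y$ be the sample covariances on segment $j$.

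*Step 1: a short list.* Write $\widehat\Gamma_1^X=\mathbf X\mathbf X^\top$ with $\mathbf X=\mathbf Y+\Lambda\mathbf F$, where the columns are the weighted observations. Let $\mathcal P$ project onto the row space of $\mathbf F$. Then
$$\widehat\Gamma_1^X\succeq\mathbf X(I-\mathcal P)\mathbf X^\top=\widehat\Gamma_1^Y-\mathbf Y\mathcal P\mathbf Y^\top.$$
By the proof of Lemma A.2, $\mathbf Y$ has a covariance operator of norm at most $C/T$, so $\mathbb E\|\mathbf Y\mathcal P\|_F^2\le Cdr/T\to0$. Since $\xi_0,\xi<0$,
$$\widehat\Gamma_1^X\succeq(\tfrac12-o_{\mathbb P}(1))I+c\,uu^\top.$$
On vectors orthogonal to $\mathbf 1$, $u$ and the columns of $\Lambda$, the quadratic form of $\widehat\Gamma_1^X$ is within $o_{\mathbb P}(1)$ of that of $I/2$. Hence its $(r+3)$th largest eigenvalue is at most $\frac12+o_{\mathbb P}(1)$.

Together, these bounds show that $u$ is within $o_{\mathbb P}(1)$ of the span of the leading $r+2$ eigenvectors. Take a net of radius $1/\log(T/d)$ on the unit sphere of this span, and let $\mathcal L$ be the set of its sign vectors. Then $|\mathcal L|\le\{3\log(T/d)\}^{r+2}$, and some member of $\mathcal L$ differs from $z$ in $o_{\mathbb P}(d)$ coordinates.

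*Step 2: selection.* For $j=2,3$, obtain $\widehat S_j$ by deleting the $2r+2$ leading singular components of $\widehat\Gamma_j^X-I/2$. Choose $\hat z\in\mathcal L$ to maximise $x^\top J(\widehat S_2\circ\widehat S_3)Jx$.

Put $S_j=\widehat\Gamma_j^Y-\bar\Gamma$. Lemma A.3 gives, w.h.p.,
$$\|\widehat S_2\circ\widehat S_3-S_2\circ S_3\|_\square\le C\eta^2=o(d/\nu).$$
For a fixed sign vector $x$, the variable $x^\top J(S_2\circ S_3)Jx$ has mean $x^\top J(\Gamma-\bar\Gamma)^{\circ2}Jx$. By Lemma A.2 and independence, its variance is at most
$$\frac CT\Big(\frac{d^2}T+\frac d\nu\Big)\le C\,\frac dT\Big(\frac d\nu\Big)^2.$$
By Chebyshev's inequality, the deviations from the mean are $o_{\mathbb P}(d/\nu)$ uniformly over $\mathcal L$.

It remains to evaluate the mean. Subtracting the Lyapunov equations for $\Gamma$ and $\bar\Gamma$ gives
$$2(\Gamma-\bar\Gamma)=-\Delta\Gamma-\Gamma\Delta^\top-\bar\Psi(\Gamma-\bar\Gamma)-(\Gamma-\bar\Gamma)\bar\Psi.$$
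Both $\bar\Psi$ and $\bar\Gamma-I/2$ have rank two, and $\|\Gamma-\bar\Gamma\|\le C\|\Delta\|$. Lemma A.1 therefore yields
$$\big\|\Gamma-\bar\Gamma+\tfrac14(\Xi+\Xi^\top)\big\|_F\le C\|\Delta\|(1+\|\Delta\|_F)+\|\Delta-\Xi\|_F=o_{\mathbb P}\big(\sqrt{d/\nu}\big).$$
Bernstein's inequality and a union bound over sign vectors give
$$\|(\Xi+\Xi^\top)^{\circ2}-V-V^\top\|_\square=O_{\mathbb P}(d\nu^{-3/2}).$$
By (A.2) and (2.5), uniformly over $x\in\mathcal L$,
$$x^\top J(\widehat S_2\circ\widehat S_3)Jx=\frac{\langle x,z\rangle^2}{4\sqrt d\,T_*}+o_{\mathbb P}(d/\nu).$$
Since $\sqrt d\,T_*\asymp d\nu$, the maximiser satisfies $|\langle\hat z,z\rangle|/d\to1$ in probability. ∎
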